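\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Hof}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\transp}{^{\mathsf T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\ri}{ri}

\title{Hoffman duality beyond boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the pairs of full-dimensional polytopes $R,Q\subseteq\R^n$ for which the feasibility problems
\[
\begin{array}{r} Ax-b\in L\\ x\in R\end{array}
\qquad\text{and}\qquad
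\begin{array}{r} c-A\transp y\in Q\\ y\in L^\perp\end{array}
\]
have the same Hoffman constant for every matrix $A$, every linear subspace $L$, and all norms. Pe\~na, Vera, and Zuluaga proved this identity when $R=Q$ is a box. We show that it holds exactly when the face directions of $Q$ are the orthogonal complements of those of $R$ and the normal cones of both polytopes satisfy a covering condition. For every other pair the two constants differ by unbounded factors. The centrally symmetric solutions are products of segments and polygons. Without symmetry there are further irreducible solutions in dimensions three to six, such as the rhombic dodecahedron paired with the truncated tetrahedron. There are no irreducible solutions in dimension greater than eleven.
\end{abstract}

\section{Introduction}

Hoffman's lemma~\cite{Hoff} bounds the distance from a point to a nonempty polyhedron by a multiple of the residual of the constraints at that point. The best multiple is the {\em Hoffman constant}. It controls the linear convergence rates of primal-dual and conditional gradient methods~\cite{AHLL,GP}. In such applications some constraints are enforced exactly, and the constant is taken relative to the {\em reference} polyhedron that they define~\cite{PVZ21}.

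Pe\~na, Vera, and Zuluaga~\cite{PVZ23} compared the Hoffman constants of primal and dual feasibility problems. For reference cones that satisfy a Slater condition they obtained an inequality, whose two sides can be arbitrarily far apart. They also considered the problems
\begin{equation}\label{eq.pair}
\begin{array}{r} Ax-b\in L\\ x\in R\end{array}
\qquad\text{and}\qquad
\begin{array}{r} c-A\transp y\in Q\\ y\in L^\perp,\end{array}
\end{equation}
where $L$ is a linear subspace and $R=Q$ is a box. Here the two constants are equal~\cite[Theorem 3]{PVZ23}, and for Euclidean norms they recover the chi condition measures~\cite[Theorem 4]{PVZ23}. The authors conjectured that other non-conic pairs obey identities of this kind. Their proof rests on the fact that the vertex cones of a box are orthants, so it gives little indication of what could replace the box. This suggests the following question.

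\begin{quote}
For which polytopes $R,Q\subseteq\R^n$ do the two problems in~\eqref{eq.pair} have the same Hoffman constant for all $A$ and $L$? For which polytopes do the constants at least agree up to a factor that does not depend on $A$ and $L$?
\end{quote}

The two parts have the same answer, which is a condition on the normal fans of $R$ and $Q$ (Corollary~\ref{cor.identity}). In fact we characterize each of the two inequalities between the constants separately (Theorem~\ref{thm.ineq}). We then study the polytopes that meet the condition. All of them are products of segments, polygons, and one further factor of dimension at most eleven (Theorem~\ref{thm.structure} and Corollary~\ref{cor.symmetric}). The further factor is absent for centrally symmetric pairs, but in general it can be irreducible of dimension six. These results confirm the conjecture in~\cite{PVZ23} and show how far it can go within the format~\eqref{eq.pair}.

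Several ingredients have precedents. Our starting point (Theorem~\ref{thm.faces}) is a version for reference polytopes of the classical expressions for Hoffman constants in terms of bases~\cite{GHR,KT}, and it is close to the tangent cone characterization in~\cite{PVZ21}. For edges of three-dimensional polytopes, the unions of normal cones that we use are the {\em aggregated cones} of Buffi\`ere and Pournin~\cite{BP}. Their characterization of equiprojective polytopes is a stronger form of our covering condition in that dimension; see~\cite{Cous} for equiprojectivity in higher dimensions. The centrally symmetric case of our classification reduces to the classical fact that a modular real point configuration is a direct sum of points and lines. Most of Section~\ref{sec.structure} deals with the failure of modularity in the general case.

The self-duality properties of the chi-bar and circuit imbalance measures~\cite{ENV} are tied to a coordinate system, as is the identity for boxes. The recent calculus of the facial distance~\cite{PW} covers general polytopes but does not compare primal and dual problems. We know of no earlier necessary condition on $R$ and $Q$ for the identity in~\eqref{eq.pair}.

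\subsection{Overview of main results}

Throughout the paper $R,Q\subseteq\R^n$ are polytopes with nonempty interior, $A\in\R^{m\times n}$, and $L\subseteq\R^m$ is a linear subspace. The spaces $\R^n$ and $\R^m$ carry norms $\|\cdot\|$ with duals $\|\cdot\|^*$, and $\dist$ and $\dist^*$ are the corresponding distances. In the notation of~\cite{PVZ23}, the solution mappings of~\eqref{eq.pair} are
\[
P_{A,R,L}(b)=\{x\in R: Ax-b\in L\},\qquad
P_{A\transp,L^\perp,-Q}(c)=\{y\in L^\perp: c-A\transp y\in Q\}.
\]
Their Hoffman constants are the least nonnegative numbers such that
\begin{align*}
\dist(x,P_{A,R,L}(b))&\le \Hof(P_{A,R,L})\cdot\dist(Ax-b,L),\\
\dist^*(y,P_{A\transp,L^\perp,-Q}(c))&\le \Hof(P_{A\transp,L^\perp,-Q})\cdot\dist^*(c-A\transp y,Q)
\end{align*}
for all $x\in R$, all $y\in L^\perp$, and all $b,c$ with nonempty solution sets. We call $(R,Q)$ a {\em Hoffman dual pair} if these two constants are equal for all $m$, $A$, $L$, and all norms.

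The {\em direction} of a nonempty face $C$ of $R$ is the subspace $\lin(C-C)$. Let $\D(R)$ be the set of these directions, including $\{0\}$ and $\R^n$, and put $\D(R)^\perp:=\{F^\perp:F\in\D(R)\}$. For a subspace $F$, let $N^+_R(F)$ be the union of the outer normal cones of the faces with direction $F$, and put
\[
N_R(F):=N_R^+(F)\cup -N_R^+(F).
\]
This is a closed subset of $F^\perp$. It has nonempty interior in $F^\perp$ if $F\in\D(R)$, and it is empty otherwise.

We say that $F$ is {\em saturated for $R$} if $N_R(F)=F^\perp$. The polytope $R$ is {\em saturated} if every $F\in\D(R)$ is saturated for $R$. It is a {\em belt polytope} if the stronger identity $N_R^+(F)=F^\perp$ holds for every $F\in\D(R)$, that is, if its normal fan comes from a hyperplane arrangement (see~\cite{BMS}). Every zonotope is a belt polytope, and its face directions are the spans of the subsets of its generators.

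Corollary~\ref{cor.identity} states that
\[
(R,Q)\text{ is a Hoffman dual pair}\quad\Longleftrightarrow\quad
R\text{ and }Q\text{ are saturated and }\D(Q)=\D(R)^\perp .
\]
This property is preserved by each {\em change of coordinates} $(R,Q)\mapsto(MR,M^{-\mathsf T}Q)$ with $M$ nonsingular. We call the pair {\em irreducible} if no such change turns $R$ into a product of two polytopes of positive dimension. Theorem~\ref{thm.structure} reduces all Hoffman dual pairs to irreducible ones and bounds the dimension of the latter as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Belt polytopes among $R,Q$ & Upper bound on $n$ & Largest $n$ in our examples\\
\hline
both & 2 & 2\\
at least one & 4 & 4\\
no assumption & 11 & 6\\
\hline
\end{tabular}
\end{center}
The first two bounds are sharp. We have not determined the best bound in the last row.

\section{Hoffman dual pairs}\label{sec.pairs}

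This section expresses both Hoffman constants in terms of faces (Theorem~\ref{thm.faces}) and determines when one constant always bounds the other (Theorem~\ref{thm.ineq}). The characterization of Hoffman dual pairs follows.

For $u\in\R^n$ let $R^u$ be the face of $R$ on which $\ip u\cdot$ is largest, and let $D_R(u)$ be its direction. The face $R^u$ depends only on the signs of $\ip u\cdot$ along the edges of $R$. Moreover, $D_R(u')\subseteq D_R(u)$ for all $u'$ near $u$.

Given a subspace $X$, we call $u\in X^\perp$ {\em generic in $X^\perp$} if every edge direction of $R$ orthogonal to $u$ lies in $X$. Such vectors are dense in $X^\perp$. They satisfy $D_R(\pm u)\subseteq X$, because face directions are spanned by edge directions. By definition,
\begin{equation}\label{eq.sat}
F\text{ is saturated for }R
\iff
R^u\text{ or }R^{-u}\text{ has a face with direction }F\text{ for each }u\in F^\perp .
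\end{equation}
Since $N_R(F)$ is closed, it is enough to check this for $u$ in a dense subset of $F^\perp$.

The next example shows that a saturated polytope need not be a belt polytope.

\begin{example}\label{ex.trunc}
Suppose $N\in\{4,5\}$. For $I\subseteq[N]:=\{1,\dots,N\}$ let $\Lambda_I\subseteq\R^N$ be the space of vectors that are supported on $I$ and sum to zero. Let $T_N$ be the truncated simplex
\[
\{x\in[0,1]^N: x_1+\dots+x_N=3/2\},
\]
translated into $\Lambda_{[N]}$. If $x$ is in the relative interior of a face of this set, then that face has direction $\Lambda_I$ with $I=\{i:0<x_i<1\}$.

Conversely, suppose $|I|\ge2$, and let $u$ be constant on $I$ with its other entries different from that constant. If at most one entry of $u$ exceeds the constant, then $D_{T_N}(u)=\Lambda_I$. There are at most three entries outside $I$, so this applies to $u$ or to $-u$. Thus $T_N$ is saturated and $\D(T_N)=\{\Lambda_I:I\subseteq[N]\}$. If two entries exceed the constant, then $x_I=0$ on the maximizing face. Hence $T_N$ is not a belt polytope.
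\end{example}

We can restrict attention to the case where $L=\{0\}$ and $A$ has full row rank. Indeed, give $Y:=(\Image A+L)/L$ the quotient norm and let $\bar A:\R^n\to Y$ be the induced surjection. The dual space of $Y$ is isometric to $L^\perp/(L^\perp\cap\ker A\transp)$, and the dual solution sets are invariant under translation by $L^\perp\cap\ker A\transp$. Hence neither constant changes when $(A,L)$ is replaced with $(\bar A,\{0\})$. If $Y=\{0\}$, both constants vanish.

For $A$ of full row rank we abbreviate
\[
\Hof_R(A):=\Hof(P_{A,R,\{0\}}),\qquad \Hof^*_Q(A):=\Hof(P_{A\transp,\R^m,-Q}).
\]
A subspace $F$ is {\em basic} if $F\oplus\ker A=\R^n$. In that case $A_F^{-1}:\R^m\to F\subseteq\R^n$ denotes the inverse of the restriction of $A$ to $F$.

\begin{theorem}\label{thm.faces}
Suppose $A\in\R^{m\times n}$ has full row rank. Then
\begin{align}
\Hof_R(A)&=\max_{F\in\D(R)\text{ basic}}\ \max\{\|y\|^*:\ \|A\transp y+s\|^*\le1,\ s\in N_R(F)\},\label{eq.primal}\\
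\Hof^*_Q(A)&=\max_{F\in\D(Q)^\perp\text{ basic}}\ \max\{\|x\|:\ \|Ax\|\le1,\ x\in N_Q(F^\perp)\}.\label{eq.dual}
\end{align}
Each inner maximum is at most $\|A_F^{-1}\|$. Equality holds in~\eqref{eq.primal} if $F$ is saturated for $R$, and in~\eqref{eq.dual} if $F^\perp$ is saturated for $Q$.
\end{theorem}

\begin{proof}
By definition, each Hoffman constant is the Lipschitz constant of the solution mapping on its domain with respect to the Hausdorff distance. The solution sets are polytopes. The Hausdorff distance between two polytopes is the largest difference of their support functions on the dual unit ball. Hence $\Hof_R(A)$ is the supremum, over $\|w\|^*\le1$, of the Lipschitz constant of
\[
f_w(b):=\max\{\ip wx: x\in R,\ Ax=b\}.
\]
This function is concave and piecewise affine on the full-dimensional polytope $A(R)$. Its Lipschitz constant is the largest dual norm of the gradient of a piece.

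Suppose that a face $C$ has basic direction and that $w=A\transp y+s$ with $s$ in the normal cone of $C$. Then $f_w(b)\le\ip yb+\max_{x\in R}\ip sx$, with equality on $A(C)$. So $f_w$ has gradient $y$ on the open set $A(\ri C)$.

Every gradient of a piece arises in this way. To see this, take $b\in A(R)$ outside all the images of faces that have dimension less than $m$. Let $x$ be an optimal vertex of the solution set, and let $C$ be the face with $x\in\ri C$. The direction $F$ of $C$ meets $\ker A$ trivially because $x$ is a vertex, and $A(F)=\R^m$ by the choice of $b$. The optimality conditions give $w=A\transp y+s$ as above. This proves~\eqref{eq.primal} with $N_R^+(F)$ in place of $N_R(F)$. Replacing $(y,s)$ with $(-y,-s)$ shows that the value is the same.

For~\eqref{eq.dual}, take $\|w\|\le1$ and consider $g_w(c):=\max\{\ip wy:c-A\transp y\in Q\}$. Suppose that a face $C$ of $Q$ has direction $F^\perp$ with $F$ basic, or equivalently $F^\perp\oplus\Image A\transp=\R^n$. If $w=-Ax$ with $x$ in the normal cone of $C$, then
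\[
g_w(c)\le\max_{q\in Q}\ip xq-\ip xc,
\]
with equality on $C+\Image A\transp$. So $g_w$ has gradient $-x$ on the open set $\ri C+\Image A\transp$. As before, for almost every feasible $c$, an optimal vertex $y$ and the face with $c-A\transp y\in\ri C$ yield such a pair $(C,x)$. This proves~\eqref{eq.dual}.

Finally, $x\in F$ if and only if $x=A_F^{-1}Ax$. Likewise, $w-A\transp y\in F^\perp$ if and only if $y=(A_F^{-1})\transp w$. Thus both inner maxima become $\|A_F^{-1}\|$ when $N_R(F)$ and $N_Q(F^\perp)$ are enlarged to $F^\perp$ and $F$.
\end{proof}

The following theorem shows that an inequality between the two constants that holds with some factor already holds with factor one, and for all norms.

\begin{theorem}\label{thm.ineq}
Suppose $R,Q\subseteq\R^n$ are full-dimensional polytopes. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\Hof(P_{A,R,L})\le\Hof(P_{A\transp,L^\perp,-Q})$ for all $A$, $L$, and all norms.
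\item[(b)] There is $\gamma<\infty$ such that $\Hof_R(A)\le\gamma\,\Hof_Q^*(A)$ for Euclidean norms and all $A$ with orthonormal rows.
\item[(c)] Every member of $\D(R)^\perp$ is saturated for $Q$.
\end{enumerate}
The same equivalence holds with the two constants exchanged in (a) and (b), and with $R$ and $Q$ exchanged in (c).
\end{theorem}

\begin{proof}
Theorem~\ref{thm.faces} gives (c)$\Rightarrow$(a) in both versions, and (a)$\Rightarrow$(b) is trivial.

To prove (b)$\Rightarrow$(c), take Euclidean norms. For a subspace $W$ with $0<\dim W<n$ put
\[
\rho_R(W):=\min\{\dist(s,W):\ \|s\|=1,\ s\in N_R(F),\ F^\perp\oplus W=\R^n\},
\]
and define $\rho_Q$ likewise. If $A$ has orthonormal rows and kernel $W$, then
\begin{equation}\label{eq.angles}
\Hof_R(A)=1/\rho_R(W^\perp),\qquad \Hof_Q^*(A)=1/\rho_Q(W).
\end{equation}
The second identity follows from~\eqref{eq.dual} because $\|Ax\|=\dist(x,W)$. The first follows from~\eqref{eq.primal} because, for a unit vector $s$, both $\min\{\|A\transp y+\lambda s\|:\|y\|=1,\ \lambda\in\R\}$ and $\dist(s,W^\perp)$ equal the sine of the angle between $s$ and $W^\perp$. The two versions of (b) are therefore exchanged by swapping $R$ with $Q$ and $W$ with $W^\perp$. We treat the first.

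Suppose $F\in\D(R)$ and $F^\perp$ is not saturated for $Q$. Then $m:=\dim F$ satisfies $0<m<n$, because $\{0\}$ and $\R^n$ are always saturated. Let $F_1,\dots,F_l$ be the $m$-dimensional members of $\D(Q)^\perp$ other than $F$. The set $N_Q(F^\perp)$ is a proper closed subset of $F$, whereas $N_R(F)$ has nonempty interior in $F^\perp$. So there are unit vectors
\[
x\in F\setminus\Big(N_Q(F^\perp)\cup\bigcup_iF_i\Big),\qquad s\in N_R(F)\setminus\bigcup_iF_i^\perp .
\]
In the $(n-2)$-dimensional space $s^\perp/\R x$, the images of $F$ and of each $F_i\cap s^\perp$ have dimension $m-1$. Choose a common complement of these images, and let $W_0\subseteq s^\perp$ be its preimage. Then
\[
\dim W_0=n-m,\qquad W_0\cap F=\R x,\qquad W_0\cap F_i=\{0\}\ \text{ for all }i.
\]
Hence $W_0$ contains no unit vector of the closed set $N_Q(F^\perp)\cup\bigcup_iF_i$. It follows that $\rho_Q(W)$ is bounded away from zero for $W$ near $W_0$.

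Now let $W$ tend to $W_0$ through complements of $F$. Then $\rho_R(W^\perp)\le\dist(s,W^\perp)\to0$, since $s\in W_0^\perp$. By~\eqref{eq.angles}, statement (b) fails.
\end{proof}

For instance, every $R$ satisfies (a) when $Q$ is the zonotope generated by the facet normals of $R$. Requiring both inequalities is far more restrictive.

\begin{corollary}\label{cor.identity}
The pair $(R,Q)$ is Hoffman dual if and only if $R$ and $Q$ are saturated and $\D(Q)=\D(R)^\perp$. In that case, for all norms and all $A$ of full row rank,
\begin{equation}\label{eq.chi}
\Hof_R(A)=\Hof^*_Q(A)=\max_{F\in\D(R)\text{ basic}}\|A_F^{-1}\|.
\end{equation}
Otherwise $\Hof_R(A)/\Hof_Q^*(A)$ or its reciprocal is unbounded, even for Euclidean norms and matrices with orthonormal rows.
\end{corollary}

\begin{proof}
A saturated subspace is a face direction. Hence the two versions of Theorem~\ref{thm.ineq}(c) together amount to the stated condition, and the failure of either one gives the last assertion. Identity~\eqref{eq.chi} follows from Theorem~\ref{thm.faces}.
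\end{proof}

The face directions of a box are the coordinate subspaces, so Corollary~\ref{cor.identity} contains~\cite[Theorem 3]{PVZ23}. For a box and Euclidean norms, the right-hand side of~\eqref{eq.chi} is the chi measure $\chi(A)$; see~\cite{Fors}. The three examples below give irreducible Hoffman dual pairs in each dimension from two to six.

\begin{example}\label{ex.polygon}
Every polygon is saturated, since the normal cone of an edge is a half-line. Thus two polygons form a Hoffman dual pair exactly when the edge directions of one are the perpendiculars to the edge directions of the other. In particular, any polygon can be paired with its rotation by a right angle. The pair is irreducible unless the polygon is a parallelogram.
\end{example}

\begin{example}\label{ex.rhombic}
For $N\in\{4,5\}$ let $Z_N$ be the orthogonal projection of $[0,1]^N$ onto $\Lambda_{[N]}$. The generators of this zonotope with indices outside $I$ span the orthogonal complement of $\Lambda_I$ in $\Lambda_{[N]}$. By Example~\ref{ex.trunc} and Corollary~\ref{cor.identity}, $(Z_N,T_N)$ is a Hoffman dual pair in dimension $N-1$. The generators form a {\em circuit}, that is, a minimal dependent set. They cannot be split between two complementary subspaces, so the pair is irreducible. For $N=4$ it consists of the rhombic dodecahedron and the truncated tetrahedron.
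\end{example}

\begin{example}\label{ex.six}
Suppose $p,q\in\{2,3\}$, and let $\one$ denote an all-ones vector. Embed $\Lambda_{[p+2]}$ and $\Lambda_{[q+2]}$ in $\R^p\times\R^q$ by
\[
\iota(x,\alpha,\beta)=(x,-\alpha\one),\qquad \iota'(y,\alpha,\beta)=(\alpha\one,y),
\]
where $\alpha,\beta\in\R$. With $B_k:=[0,1]^k+[0,1]\one$, define
\[
R:=\iota(T_{p+2})+\{0\}\times B_q,\qquad Q:=\iota'(T_{q+2})+B_p\times\{0\}.
\]
The subspace $D_R(u)$ is the sum of the corresponding directions of the two summands. Hence each member of $\D(R)$ has the form $F=\iota(\Lambda_I)+\{0\}\times F'$ with $F'\in\D(B_q)$. Conversely, take any such $F$, and let $u$ be generic in $F^\perp$. Both $D_R(u)$ and $D_R(-u)$ lie in $F$ and contain $\{0\}\times F'$. By Example~\ref{ex.trunc}, one of them also contains $\iota(\Lambda_I)$, and so equals $F$. Thus $R$ is saturated and all these subspaces occur.

Explicitly, let $U\subseteq\R^p$ and $W\subseteq\R^q$ range over the coordinate subspaces. Then $\D(R)$ consists of the spaces
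\[
\{(x,y):x\in U,\ y-\ip\one x\one\in W\}
\]
and the products $U'\times W'$ with $U'\in\{U,\,U\cap\one^\perp\}$ and $W'\in\{W,\,W+\R\one\}$. In the same way $Q$ is saturated, and $\D(Q)$ consists of the spaces
\[
\{(x,y):y\in W,\ x+\ip\one y\one\in U\}
\]
and the products $U'\times W'$ with $U'\in\{U,\,U+\R\one\}$ and $W'\in\{W,\,W\cap\one^\perp\}$.

Taking orthogonal complements turns the first list for $(U,W)$ into the second list for $(U^\perp,W^\perp)$. Therefore $(R,Q)$ is a Hoffman dual pair in dimension $p+q$. The edge directions of $R$ include the circuit $\iota(e_1-e_2),\iota(e_2-e_3),\dots,\iota(e_{p+2}-e_1)$ and the circuit $(0,e_1),\dots,(0,e_q),(0,\one)$. These circuits share the direction $(0,\one)$ and together span the space, so the pair is irreducible.
\end{example}

\section{Structure of Hoffman dual pairs}\label{sec.structure}

This section shows that irreducible examples such as those above cannot exist in high dimension.

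\begin{theorem}\label{thm.structure}
\begin{enumerate}
\item[(a)] Up to a change of coordinates, the Hoffman dual pairs are exactly the pairs
\[
(R_1\times\dots\times R_t,\ Q_1\times\dots\times Q_t)
\]
such that each $(R_i,Q_i)$ is an irreducible Hoffman dual pair, at most one $R_i$ is not a belt polytope, and at most one $Q_i$ is not a belt polytope.
\item[(b)] Suppose $(R,Q)$ is an irreducible Hoffman dual pair in $\R^n$. Then $n\le11$. If one of $R,Q$ is a belt polytope, then $n\le4$. If both are, then $n\le2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor.symmetric}
Two centrally symmetric polytopes form a Hoffman dual pair if and only if, after a change of coordinates, the pair is a product of pairs of segments and of pairs of polygons as in Example~\ref{ex.polygon}. Every Hoffman dual pair is, after a change of coordinates, a product of such pairs and at most one further pair, of dimension at most eleven.
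\end{corollary}

\begin{proof}
A centrally symmetric polytope satisfies $N_R^+(F)=N_R(F)$, so it is saturated if and only if it is a belt polytope. Its factors are centrally symmetric too. The first statement now follows from Theorem~\ref{thm.structure}. For the second, group the factors $(R_i,Q_i)$ that are not pairs of belt polytopes. There is either at most one of them, of dimension at most eleven, or there are two, each of dimension at most four.
\end{proof}

For example, the identity of~\cite{PVZ23} remains true with $R=Q$ when the box is replaced with a product of regular octagons. A triangular prism has a Hoffman dual. A product of two triangles has none, even up to a constant factor.

The idea behind Theorem~\ref{thm.structure} is that Hoffman duality forces $\D(R)$ to be almost closed under sums and intersections (Lemma~\ref{lem.closure}). An argument of Sylvester--Gallai type (Lemma~\ref{lem.cover}) shows that this is very restrictive.

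We use projective terminology in the rest of this section. Let $E$ be a finite set of one-dimensional subspaces, called {\em points}, that span a real vector space $V$. A {\em flat} is a subspace spanned by points. A {\em line} is a two-dimensional flat, and it is {\em ordinary} if it contains exactly two points. For a flat $K$, let $E/K$ be the set of nonzero images of points in $V/K$.

A set of points is {\em connected} if it cannot be split into two nonempty parts whose spans meet only in $\{0\}$. We use the following standard facts~\cite[Chapter 4]{Oxley}. Circuits are connected. So are unions of two intersecting connected sets, and sets with a connected spanning subset. If $E$ is connected, then any two points lie in a common circuit, and some flat of codimension one avoids both. In general, $V$ is the direct sum of the spans of the connected components of $E$.

\begin{lemma}\label{lem.separable}
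Suppose $\sigma$ is a continuous function on $\R^{n_1}\times\dots\times\R^{n_t}$ that is affine on each chamber of a finite arrangement of affine hyperplanes. If the equation of each hyperplane involves only one block of variables, then $\sigma(u)=\sum_i\sigma_i(u_i)$ for some functions $\sigma_i$. In particular, a polytope each of whose edges is parallel to one of the blocks is a product of polytopes in the blocks.
\end{lemma}

\begin{proof}
The chambers are products of chambers in the blocks. By continuity, the gradient jumps across a hyperplane by a multiple of its normal. Hence the $i$th block of the gradient depends only on $u_i$, which gives the first statement. The second follows by applying the first to the support function.
\end{proof}

\begin{lemma}\label{lem.closure}
Suppose $(R,Q)$ is a Hoffman dual pair and $E$ is the set of edge directions of $R$. Write $\D:=\D(R)$ and $D:=D_R$.
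\begin{enumerate}
\item[(a)] For every subspace $X$, at most two members of $\D$ are maximal among those contained in $X$, and at most two are minimal among those containing $X$. A flat $X\notin\D$ contains exactly two maximal members $X_+,X_-$. They span $X$, and $\{D(u),D(-u)\}=\{X_+,X_-\}$ for every $u$ generic in $X^\perp$.
\item[(b)] For every flat $X\notin\D$ there is a vector $z\notin X$ such that $G:=X+\R z$ belongs to $\D$ and
\begin{align*}
&X_+\subseteq D(u)\text{ and }X_-\subseteq D(-u)&&\text{for all }u\in X^\perp\text{ with }\ip uz>0,\\
&G\subseteq D(u)&&\text{for all }u\in G^\perp .
\end{align*}
\item[(c)] Every flat that contains a subspace $G$ as in (b) belongs to $\D$.
\item[(d)] If $Y$ is an intersection of members of $\D$, then the points in $Y$ span a subspace of codimension at most one in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u$ be generic in $X^\perp$. Then $D(\pm u)\subseteq X$. By~\eqref{eq.sat}, every member of $\D$ contained in $X$ lies in $D(u)$ or in $D(-u)$. This gives the bound on maximal members. The same bound for $Q$ and $X^\perp$ gives the bound on minimal members, because $\D(Q)=\D^\perp$. If $X$ is a flat, then its maximal members span it, since its points belong to $\D$. Hence there are two of them when $X\notin\D$.

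(b) The generic vectors in $X^\perp$ form the chambers of the arrangement of hyperplanes $(X+g)^\perp$ in $X^\perp$, where $g$ ranges over the points outside $X$. The map $D$ is constant on each chamber. It thus colors the chambers with $X_+$ and $X_-$, and opposite chambers have different colors.

Suppose that two chambers of different colors share a facet in $(X+g)^\perp$. Let $u$ lie in the relative interior of that facet, so that $u$ is generic in $(X+g)^\perp$. Then $X=X_++X_-\subseteq D(u)\subseteq X+g$. If $D(u)=X$, then $R^u$ would not change under small perturbations of $u$ within $X^\perp$, which is false. Hence $D(u)=X+g$, and this is a minimal member of $\D$ containing $X$.

By (a), color changes therefore occur across at most two hyperplanes. They occur across at least one, since both colors appear. If there were two, the coloring would be constant on each of the four regions that they bound, with opposite regions colored differently. Two adjacent regions would then have the same color, as would their opposites, and no change would occur across one of the two hyperplanes. So there is exactly one such hyperplane $G^\perp$, with $G=X+g\in\D$.

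Choose $z\in g$ so that the color is $X_+$ on the side $\ip uz>0$. Both displayed statements have now been shown for vectors that are generic in $X^\perp$ and in $G^\perp$ respectively. They extend to the remaining vectors because $D(u')\subseteq D(u)$ for $u'$ near $u$.

(c) Suppose a flat $X'\supseteq G$ is not in $\D$, and let $u$ be generic in $(X')^\perp$. The two maximal members $D(u)$ and $D(-u)$ of $X'$ both contain $G$, by (b). Choose points $g\subseteq D(u)$ and $g'\subseteq D(-u)$, each lying in only one of these two members. Then $g$ and $g'$ are independent modulo $G$, and no member of $\D$ inside $X'$ contains both. So the flat $X'':=X+g+g'$ meets $G$ in $X$, is not in $\D$, and has distinct maximal members $M\supseteq g$ and $M'\supseteq g'$.

Let $a$ be generic in $(X'')^\perp$. Then $\ip az\ne0$, because the flat $G$ is not contained in $X''$. For small $\epsilon>0$, the vectors $u\pm\epsilon a$ are generic in $(X'')^\perp$ and satisfy $D(u\pm\epsilon a)\subseteq D(u)$. As $g'\not\subseteq D(u)$, both of these directions equal $M$. The two vectors have opposite signs on $z$, so (b) gives $M\supseteq X_++X_-=X$. Hence $M=X+g$, and likewise $M'=X+g'$. Now $G$, $M$, and $M'$ are three minimal members of $\D$ containing $X$, contrary to (a).

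(d) The space $Y^\perp$ is spanned by edge directions of $Q$. By (b) for the pair $(Q,R)$, it has codimension at most one in some member of $\D(Q)$. The orthogonal complement of that member belongs to $\D$ and has codimension at most one in $Y$.
\end{proof}

Let $\theta(E)$ be the least number of flats of codimension one that have no point of $E$ in common. Any basis of points shows that $\theta(E)\le\dim V$.

The next lemma improves this bound for connected sets. It uses the theorem of Kelly and Moser~\cite{KM}: any $N$ points that span a three-dimensional real space determine at least $3N/7$ ordinary lines. One step of the proof finds an ordinary line that avoids a prescribed projective point. That step is the dual form of Lenchner's affine Sylvester theorem (see~\cite{Len}), and we include the short argument.

\begin{lemma}\label{lem.cover}
Suppose $E$ is connected and $r=\dim V$. If $r\ge3$ then $\theta(E)\le r-1$. If $r\ge5$ then $\theta(E)\le r-2$.
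\end{lemma}

\begin{proof}
Let $K$ be a proper flat. There are $\theta(E/K)$ flats of codimension one whose common points all lie in $K$. These points can be excluded with $\dim K$ further flats taken from a basis of points. If $K$ is an ordinary line, then one further flat suffices, by connectedness. Thus
\begin{equation}\label{eq.theta}
\theta(E)\le\theta(E/K)+\dim K,\qquad\text{and}\qquad\theta(E)\le\theta(E/K)+1\ \text{ if $K$ is an ordinary line.}
\end{equation}

If $r\ge2$, then $E/g$ is connected for some point $g$. Indeed, let $\Pi$ be maximal among the proper nonzero flats whose points form a connected set, and take a point $g\not\subseteq\Pi$. Choose a circuit through $g$ and a point of $\Pi$. By maximality, this circuit and $\Pi$ together span $V$. Modulo $g$, the points of $\Pi$ remain connected, and the rest of the circuit becomes a circuit or a single point. So $E/g$ has a connected spanning subset.

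By~\eqref{eq.theta} and induction, it remains to treat $r=3$ and $r=5$. For $r=3$ an ordinary line gives $\theta(E)\le2$. For $r=5$ it is then enough to find an ordinary line $K$ such that $E/K$ contains a four-element circuit, since this makes $E/K$ connected.

Suppose first that $E$ has a four-element circuit, with span $\Pi$. Any ordinary line complementary to $\Pi$ will do. Since $E$ is connected, the points outside $\Pi$ do not all lie in one complement of $\Pi$. So three of them span a three-dimensional flat $\Pi'$ with $\Pi+\Pi'=V$. Let $o:=\Pi\cap\Pi'$, which is one-dimensional, and let $S$ be the set of points in $\Pi'$ other than $o$.

If every ordinary line of $S$ contained $o$, the same would hold for $S\cup\{o\}$. Apply the Kelly--Moser theorem to both sets. It gives at least $3|S|/7$ lines through $o$ with exactly two points of $S$, and at least $3|S|/7$ with exactly one. Then $|S|\ge9|S|/7$, which is impossible. So some ordinary line of $S$ avoids $o$. It is an ordinary line of $E$ complementary to $\Pi$.

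Suppose next that $E$ has no four-element circuit. Then at least one of any two distinct lines through a common point is ordinary, since otherwise two further points from each would form such a circuit. In particular an ordinary line exists, and a circuit $p_1,p_2,\dots$ through its two points has five or six elements. If it has six, let $K$ be an ordinary line among $p_1+p_2$ and $p_1+p_3$. If it has five, take a point $g$ outside its span, and let $K$ be an ordinary line among $g+p_1$ and $g+p_2$. In both cases the four remaining points of the circuit form a circuit modulo $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.structure}]
(a) Suppose $(R,Q)$ is Hoffman dual and $R$ is a product. The edge directions of $Q$ are the facet normals of $R$, so by Lemma~\ref{lem.separable} the polytope $Q$ is a product over the same blocks. We can therefore split the pair until all factors are irreducible.

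For a pair of products, $\D(Q)=\D(R)^\perp$ holds if and only if it holds in each factor. Furthermore,
\[
N_R^+(F_1\times\dots\times F_t)=N^+_{R_1}(F_1)\times\dots\times N^+_{R_t}(F_t).
\]
Hence the product of a saturated polytope with belt polytopes is saturated. Conversely, suppose $R$ is saturated. Taking all but one of the $F_j$ to be the whole block shows that each $R_i$ is saturated. If $R_1$ and $R_2$ both failed to be belt polytopes, we could choose $F_i\in\D(R_i)$ and $u_i\in F_i^\perp\setminus N^+_{R_i}(F_i)$ for $i=1,2$. With the other $F_j$ equal to their blocks, the vector $(u_1,-u_2,0,\dots,0)$ would then be missing from $N_R(F_1\times\dots\times F_t)$. The same reasoning applies to $Q$, so (a) follows from Corollary~\ref{cor.identity}.

\medskip

(b) We use the notation of Lemma~\ref{lem.closure}. The set $E$ is connected, by Lemma~\ref{lem.separable} and irreducibility.

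\medskip\noindent
{\bf Step 1: quotients have small components.} Suppose $G$ is a flat such that every flat containing $G$ belongs to $\D$. Let $k:=n-\dim G$, and let
\begin{equation}\label{eq.components}
\R^n/G=V_1\oplus\dots\oplus V_t
\end{equation}
be the decomposition given by the connected components of $E/G$. We claim that
\begin{equation}\label{eq.small}
\dim V_i\le4\text{ for all }i,\qquad\text{and}\qquad\dim V_i\ge3\text{ for at most one }i.
\end{equation}
The number $\theta(E/G)$ is at most the sum of the values of $\theta$ on the components. If~\eqref{eq.small} failed, Lemma~\ref{lem.cover} would thus give $\theta(E/G)\le k-2$. The preimages of the corresponding flats belong to $\D$. Their intersection has dimension at least $\dim G+2$, and all its points lie in $G$. This contradicts Lemma~\ref{lem.closure}(d).

If every flat belongs to $\D$, then~\eqref{eq.small} with $G=\{0\}$ gives $n\le4$. This applies when $R$ is a belt polytope, since then $D(u)=X$ for every flat $X$ and every $u$ generic in $X^\perp$. By symmetry, $n\le4$ also holds when $Q$ is a belt polytope. If both are belt polytopes, then $\D(Q)$ is closed under sums, so $\D$ is closed under intersections. Any $n-1$ flats of codimension one then share a point, and Lemma~\ref{lem.cover} gives $n\le2$.

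From now on assume that some flat is not in $\D$. Take one point from each of its two maximal members, neither of them lying in the other member. These points $e,f$ span a line $X\notin\D$, whose maximal members are $X_+=e$ and $X_-=f$. Let $z$ and $G=X+\R z$ be given by Lemma~\ref{lem.closure}(b). Then $\dim G=3$, and~\eqref{eq.small} holds by Lemma~\ref{lem.closure}(c). It suffices to prove that $t\le3$ in~\eqref{eq.components}, because then
\[
n\le3+4+2+2=11.
\]

\medskip\noindent
{\bf Step 2: two faces that differ in many components.} Let $E_i$ be the set of points outside $G$ whose images lie in $V_i$. The affine space
\[
\Omega:=\{u\in X^\perp:\ip uz=1\}
\]
is a translate of $G^\perp\cong V_1^*\times\dots\times V_t^*$. Fix an origin in $\Omega$ and write $u=(u_1,\dots,u_t)$ accordingly. For $g\in E_i$, the condition $u\perp g$ defines a hyperplane in $\Omega$ whose equation involves only $u_i$. The restriction of $\ip u\cdot$ to $G$ is the same for all $u\in\Omega$. So Lemma~\ref{lem.separable} gives
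\[
\sigma^\pm(u):=\max_{x\in R}\ip{\pm u}{x}=\sum_i\sigma_i^\pm(u_i)\qquad\text{for }u\in\Omega,
\]
with convex functions $\sigma_i^\pm$.

Call a vector a {\em corner} of a convex function if the subdifferential there has nonempty interior. The subdifferential of $\sigma^\pm$ at $u$ is the image of $\pm R^{\pm u}$ in $\R^n/G$. Therefore
\[
u\text{ is a corner of }\sigma^\pm
\iff D(\pm u)+G=\R^n
\iff\text{each }u_i\text{ is a corner of }\sigma_i^\pm .
\]
For each $u\in\Omega$ and each sign, there is a corner $u'$ of $\sigma^\pm$ with
\begin{equation}\label{eq.corner}
R^{\pm u}\subseteq R^{\pm u'}.
\end{equation}
Indeed, the vectors $u'\in\Omega$ satisfying~\eqref{eq.corner} form a nonempty polyhedron. It has a vertex, because the normal cones of $R$ are pointed. A vertex $u'$ is a corner, since small perturbations of $u'$ orthogonal to $D(\pm u')+G$ do not change $R^{\pm u'}$.

Call an index $i$ {\em degenerate} if $\sigma_i^+$ and $\sigma_i^-$ each have exactly one corner and these two corners coincide. We can choose a corner $v$ of $\sigma^+$ and a corner $w$ of $\sigma^-$ such that $v_i\ne w_i$ for every nondegenerate $i$.

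\medskip\noindent
{\bf Step 3: at most two indices are nondegenerate.} Lemma~\ref{lem.closure}(b) gives $e\subseteq D(v)$ and $f\subseteq D(-w)$. Since $D(v)\subseteq v^\perp$, $D(v)+G=\R^n$, and $v^\perp\cap G=X$, we obtain $v^\perp=D(v)+f$. Similarly, $w^\perp=D(-w)+e$.

Put $Y:=D(v)\cap D(-w)$. For $x\in v^\perp\cap w^\perp$ there are $x_e\in e$ and $x_f\in f$ with $x-x_f\in D(v)$ and $x-x_e\in D(-w)$. It follows that $x-x_e-x_f\in Y$. So $Y$ has the same image in $\R^n/G$ as $v^\perp\cap w^\perp$, and this image has dimension at least $n-4=k-1$. By Lemma~\ref{lem.closure}(d), the images of the points in $Y$ span a space of dimension at least $k-2$.

On the other hand, a point of $E_i$ that lies in $Y$ is orthogonal to $v$ and $w$. Its image therefore lies in the kernel of $v_i-w_i\in V_i^*$, which is a proper subspace of $V_i$ when $i$ is nondegenerate. Hence there are at most two such indices.

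\medskip\noindent
{\bf Step 4: at most one index is degenerate.} Suppose $i$ is degenerate. Let $g\in E_i$, and take $u\in\Omega$ with $u\perp g$. By~\eqref{eq.sat} and~\eqref{eq.corner}, some corner $u'$ of $\sigma^+$ or of $\sigma^-$ is orthogonal to $g$. Since $u_i'=v_i$, we get $v\perp g$. Thus the flat $X_i:=X+\lin E_i$ lies in $v^\perp$, and so $X_i\cap G=X$.

We claim that some member of $\D$ lies between $X$ and $X_i$. This will finish the proof. Indeed, for two degenerate indices $i$ and $j$, the spaces $G,X_i,X_j$ would meet pairwise in $X\notin\D$. They would then contain three distinct minimal members above $X$, contrary to Lemma~\ref{lem.closure}(a).

Suppose the claim is false. Then $X_i\notin\D$, and its two maximal members $M,M'$ can be labeled so that $M\cap G=e$ and $M'\cap G=f$. Let $g\in E_i$. By~\eqref{eq.sat} there is a vector $u$, generic in $(X_i+G)^\perp$, such that $C:=R^u$ has an edge with direction $g$. Every point in $X_i+G$ lies in $G$ or belongs to $E_i$. Hence every edge direction of $C$ lies in $G$ or in $X_i$.

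Let $a$ be generic in $X_i^\perp$. Among the edges of $C$ with direction $g$, choose one on which $\ip a\cdot$ is largest. If this edge were not in $C^a$, it would lie in a two-dimensional face of $C$ on which $\ip a\cdot$ takes larger values. The direction of that face is contained in neither $X_i$ nor $G$. The face thus has only two edge directions and is a parallelogram. Its opposite edge contradicts our choice. Therefore $g$ is an edge direction of $C^a$, and by the same argument of $C^{-a}$.

For small $\epsilon>0$ we have $C^{\pm a}=R^{u\pm\epsilon a}$, and the vectors $u\pm\epsilon a$ are generic in $X_i^\perp$. Since $G\not\subseteq X_i$, we have $\ip az\ne0$, so these vectors have opposite signs on $z$. By Lemma~\ref{lem.closure}(a) and (b), the directions of the two faces are $M$ and $M'$. Hence $g\subseteq M\cap M'$. This holds for all $g\in E_i$, so
\[
G\cap\lin E_i\subseteq G\cap M\cap M'=\{0\}.
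\]
By~\eqref{eq.components}, the spans of $E_i$ and $E\setminus E_i$ meet only inside $G$. They therefore meet only in $\{0\}$, which contradicts the connectedness of $E$. This proves the claim, and with it $t\le3$.
\end{proof}

\section{Conclusions}

Theorem~\ref{thm.ineq} determines, for any two reference polytopes, whether one of the Hoffman constants of~\eqref{eq.pair} always bounds the other. Each inequality either holds exactly for all norms or fails by an unbounded factor. Corollary~\ref{cor.identity} then characterizes the pairs to which the identity of~\cite{PVZ23} extends, and it identifies the common value as an analogue of the chi measure. Theorem~\ref{thm.structure} shows that in high dimension these pairs are products of segments and polygons, apart from one factor of bounded dimension.

The classification is explicit for centrally symmetric pairs. In the general case we have not listed all irreducible pairs, and we do not know whether any exist in dimensions seven to eleven. We conjecture that none do, so that Example~\ref{ex.six} has the largest possible dimension. It would also be useful to extend Theorem~\ref{thm.ineq} to unbounded reference polyhedra, and to problems in which the subspace $L$ is replaced with a second polyhedron.

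\begin{thebibliography}{99}

\bibitem{AHLL} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. {\em Math. Program.}, 201, 2023.

\bibitem{BMS} V.~Boltyanski, H.~Martini, and P.~Soltan. {\em Excursions into Combinatorial Geometry}. Springer, 1997.

\bibitem{BP} T.~Buffi\`ere and L.~Pournin. Many equiprojective polytopes. arXiv:2307.11366, 2023.

\bibitem{Cous} A.~Cousaert. Equiprojective polytopes in higher dimension. arXiv:2601.13095, 2026.

\bibitem{ENV} F.~Ekbatani, B.~Natura, and L.~V\'egh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

\bibitem{Fors} A.~Forsgren. On linear least-squares problems with diagonally dominant weight matrices. {\em SIAM J. Matrix Anal. Appl.}, 17, 1996.

\bibitem{GHR} O.~G\"uler, A.~Hoffman, and U.~Rothblum. Approximations to solutions to systems of linear inequalities. {\em SIAM J. Matrix Anal. Appl.}, 16, 1995.

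\bibitem{GP} D.~Gutman and J.~Pe\~na. The condition number of a function relative to a set. {\em Math. Program.}, 188, 2021.

\bibitem{Hoff} A.~Hoffman. On approximate solutions of systems of linear inequalities. {\em J. Res. Nat. Bur. Standards}, 49, 1952.

\bibitem{KM} L.~Kelly and W.~Moser. On the number of ordinary lines determined by $n$ points. {\em Canad. J. Math.}, 10, 1958.

\bibitem{KT} D.~Klatte and G.~Thiere. Error bounds for solutions of linear equations and inequalities. {\em Z. Oper. Res.}, 41, 1995.

\bibitem{Len} J.~Lenchner. An improved bound for the affine Sylvester problem. In {\em Proc. Canadian Conference on Computational Geometry}, 2007.

\bibitem{Oxley} J.~Oxley. {\em Matroid Theory}. Oxford University Press, second edition, 2011.

\bibitem{PVZ21} J.~Pe\~na, J.~Vera, and L.~Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. {\em Math. Program.}, 187, 2021.

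\bibitem{PVZ23} J.~Pe\~na, J.~Vera, and L.~Zuluaga. Duality of Hoffman constants. arXiv:2312.09858, 2023.

\bibitem{PW} J.~Pe\~na and E.~Wirth. Calculus of the facial distance. arXiv:2608.28971, 2026.

\end{thebibliography}

\end{document}
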